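# Contagion Restores Submodularity under Environment-Sensitive Gains in Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Causal Influence Maximization (CauIM), the gain of an activated node depends on which nodes around it are active. Such gains can be complementary, which destroys the submodularity behind greedy seed selection. However, the hyperedges that create these complementarities also carry the contagion. We ask whether this alone rescues the greedy algorithm. For a nondecreasing total gain and an independent cascade in which neighbors transmit with probability at least $p$, we give two answers. 1) *A sharp threshold*: if only neighbors can be complements and $p\ge 1/2$, the expected gain is submodular, however strong the complementarities are. 2) *An exact ratio*: for every $p$, with arbitrary monotone responses inside hyperedges and diminishing returns across them, greedy achieves $1-e^{-\kappa(p)}$, where
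$$\kappa(p)=\min_{m\ge1}\; m\cdot\Pr[G(m,p)\text{ is connected}].$$
Any better constant is NP-hard to achieve. The guarantee holds for all degrees, hyperedge sizes and budgets. For the susceptible-infected contact process, we also determine the asymptotic exponent of greedy's worst-case ratio.

## 1 Introduction

Influence Maximization (IM) chooses a few seeds so that a cascade reaches many nodes [1]. Su, Zhang and Qiu [2] observed that the benefit of reaching a node is rarely a constant. A customer may spend more when her friends have also bought the product. Their CauIM framework therefore weights each activated node of a hypergraph by its Individual Treatment Effect (ITE), which depends on the states of the surrounding nodes.

The greedy analysis in [2] treats these effects as fixed numbers. Once they respond to the environment, two seeds can be worth more together than apart. Even counting the edges with two active endpoints contains Densest $k$-Subgraph [3]. That reduction, however, sets all transmission probabilities to zero. In CauIM one hypergraph carries both the environment and the contagion, so nodes that need each other can also activate each other. This suggests a question: *does contagion along the interfering hyperedges compensate for arbitrarily strong complementarity?*

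Consider two neighbors $u,v$ who transmit to each other with probability $p$ and produce a unit gain only when both are active. Either seed alone is worth $p$, and the pair is worth $1$. The objective is thus submodular exactly when $p\ge1/2$. Similarly, suppose a hyperedge of size $m$ pays only when it is fully active. Its $m$ single seeds are then worth $m\Pr[G(m,p)\text{ is connected}]$ in total, against $1$ when used together. We show that these small examples are the worst cases over all networks.

The paper makes three contributions. **i)** We prove that $p\ge 1/2$ makes the expected gain submodular whenever the total gain is nondecreasing and only neighbors are complements. For every smaller $p>0$, greedy retains a ratio depending only on $p$. **ii)** For gains built from hyperedge responses, we determine the optimal approximation ratio at every $p$ and every bound on the hyperedge size, and show that greedy attains it. **iii)** For the contact process with at most $d$ hyperedges per node, we show that greedy's worst-case ratio for locally aggregated gains is $\exp(-\Theta(\log^2 d))$, and we find the constant in the exponent.

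## 2 Preliminary

**Notations and Basic Concepts.** Let $(V,\mathscr H)$ be a hypergraph on $n$ nodes. Every node lies in some hyperedge, possibly a singleton. Two distinct nodes are *neighbors* if they share a hyperedge. When the active set is $A$, the ITE of node $i$ is $\tau_i(A)$, and the total gain is
$$W(A)=\sum_{i\in A}\tau_i(A).$$
We write $A+v$ for $A\cup\{v\}$ and $\Delta_vW(A)=W(A+v)-W(A)$. Algorithms access $W$ through its values.

Let $c_m=c_m(p)$ be the probability that the Erdős–Rényi graph $G(m,p)$ is connected, with $c_1=1$. Put
$$\kappa_r(p)=\min_{1\le m\le r}mc_m,\qquad \kappa(p)=\inf_r\kappa_r(p).$$

**Problem Formulation.** A diffusion model draws a random set of *live* arcs. Let $R(S)$ be the set of nodes reachable from $S$ along live arcs, including $S$. We use two models.

- *Independent Cascade (IC).* Each arc $(u,v)$ is live independently with probability $p_{uv}$. The cascade has *floor* $p\in(0,1)$ if $p_{uv}\ge p$ for all ordered pairs of neighbors. Probabilities between non-neighbors are unrestricted.
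- *Susceptible-Infected Contact Process (SICP)*, with one contact per node. Each node independently chooses one of its hyperedges uniformly. It has a live arc to each other member of that hyperedge independently with probability $\beta$.

We read the objective of [2] as the expected sum of the effects of the activated nodes, each evaluated in the cascade that activates it:
$$\sigma(S)=\mathbb E\,W(R(S)),\qquad \mathrm{OPT}=\max_{|S|\le K}\sigma(S).\tag{1}$$

**Assumption 2.1 (Local complementarity).** $W$ is nondecreasing, and $\Delta_vW(A+u)\le\Delta_vW(A)$ whenever $u,v\notin A$ are distinct non-neighbors.

This assumption puts no bound on how strongly neighbors reinforce each other.

**Assumption 2.2 (Group structure).** There is a finite family of nonempty *groups* $(Q_e)_{e\in E}$, each contained in a hyperedge, such that
$$W(A)=\rho(\{e:Q_e\subseteq A\})$$
for a nondecreasing submodular function $\rho$ with $\rho(\emptyset)=0$.

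The family may be exponentially large and need not be known. The main example follows the node–hyperedge–node pattern of a hypergraph convolution:
$$\tau_i(A)=\phi_i\Big(\sum_{h\ni i}g_{ih}(A\cap h)\Big).\tag{2}$$
Here $g_{ih}\ge0$ is *any* nondecreasing function, such as a majority or unanimity rule. The function $\phi_i\ge0$ is concave and nondecreasing on $[0,\infty)$. We call these *two-stage gains*. Appendix A checks that (2) implies Assumption 2.2, which in turn implies Assumption 2.1.

## 3 Methodology

This section describes the obstacles to a guarantee and then specifies the algorithm.

### 3.1 Three Challenges

(i) *Failure of the live-edge argument.* The function $S\mapsto W(R(S))$ need not be submodular in a given realization. (ii) *Shared work.* Several seeds may each activate part of a group, and the value of completing the group depends on the rest of the cascade. (iii) *Estimation.* A large gain may be attached to a rare event.

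*Address challenge (i).* A cascade tests at most one of the arcs $(u,v)$ and $(v,u)$, so we may correlate them freely. This observation is due to McDiarmid [4]. When $p_{uv}+p_{vu}\ge1$, we arrange that at least one of them is always live. Submodularity then holds in every realization.

*Address challenge (ii).* We divide the final gain into prices on the completed groups. For each group we identify arcs that can be resampled without changing any price. The problem then reduces to an inequality about a complete graph.

*Address challenge (iii).* The resulting weak submodularity bounds the largest possible gain by a multiple of $n\cdot\mathrm{OPT}$. Ordinary sampling therefore suffices.

### 3.2 The Algorithm

We analyze the greedy rule used in G-CauIM [2].

> **Algorithm 1.** Start with $S=\emptyset$. Repeat $K$ times: estimate $\sigma(S+v)$ for every $v\notin S$, and add a node with the largest estimate.

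A nondecreasing $\sigma$ has *submodularity ratio* at least $\gamma\in(0,1]$ if
$$\sum_{j\in T}\big(\sigma(S+j)-\sigma(S)\big)\ge\gamma\big(\sigma(S\cup T)-\sigma(S)\big)\quad\text{for all }S,T.\tag{3}$$
The following consequence is the argument of Das and Kempe [5]. Taking $T$ optimal shows that some node has marginal gain at least $\gamma(\mathrm{OPT}-\sigma(S))/K$. If every estimate has error at most $\delta$, each step loses at most $2\delta$ against the best choice. The output $S^g$ therefore satisfies
$$\sigma(S^g)\ge(1-e^{-\gamma})\,\mathrm{OPT}-2K\delta.\tag{4}$$
Until Corollary 4.6, "greedy" means Algorithm 1 with exact values.

## 4 Theoretical analysis

We begin with the limit on efficient algorithms. We then establish the threshold (**Theorem 4.2, challenge (i)**) and the matching guarantee at every $p$ (**Theorem 4.4, challenge (ii)**). Finally we treat the contact process and estimation errors (**Theorem 4.5; Corollary 4.6, challenge (iii)**).

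**Proposition 4.1 (Hardness).** *Fix $r\ge1$, a rational $p\in(0,1)$ and $\varepsilon>0$. Consider IC with floor $p$ and hyperedges of size at most $r$. It is NP-hard to approximate (1)*

1. *within $1-e^{-\kappa_r(p)}+\varepsilon$ under Assumption 2.2;*
2. *within $\kappa_r(p)+\varepsilon$ for two-stage gains, provided this number is below $1$.*

The proof is in Appendix B. Its gains are nonnegative and explicitly given. Hence the $1-1/e$ guarantee for fixed nonnegative weights does not extend to environment-sensitive gains when $p<1/2$. The next result shows that it does extend from $1/2$ onward.

**Theorem 4.2 (Submodularity threshold).** *In IC, suppose that $p_{uv}+p_{vu}\ge1$ for all neighbors $u,v$. Then $\sigma$ is nondecreasing and submodular for every $W$ satisfying Assumption 2.1.*

*Conversely, suppose that all arc probabilities are below $1$ and some neighbors have $p_{uv}+p_{vu}<1$. Then some two-stage gain makes $\sigma$ non-submodular on that network.*

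*Proof sketch.* Couple the arcs so that every pair of neighbors has a live arc. If $A$ and $B$ are closed under reachability, no node of $A\setminus B$ then has a neighbor in $B\setminus A$. Assumption 2.1 gives the submodular inequality for such pairs of sets. The full proof is in Appendix C. ∎

Below the threshold, we need to know how well part of a group activates the whole. In the complete digraph on $m$ nodes with arc probability $p$, let $f_m(s)$ be the probability that $s$ given nodes reach all nodes. By Lemma A.1, $f_m(1)=c_m$.

**Lemma 4.3 (Filling a group).** *For all $p\in(0,1)$, $m\geq 1$ and $0\le s\le m$,*
$$f_m(s)\ge\frac sm\,\kappa_m(p).$$
*The infimum defining $\kappa(p)$ is attained by a group size $m<1/p$. For an absolute constant $C$,*
$$e^{-(\ln2)^2/p}\le\kappa(p)\le\frac Cp\,e^{-(\ln2)^2/p}.$$

The proof is in Appendix D.

**Theorem 4.4 (Approximation guarantee).** *Consider IC with floor $p$.*

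1. *Under Assumption 2.2, with hyperedges of size at most $r$, the submodularity ratio is at least $\kappa_r(p)$. Hence greedy achieves*
$$\sigma(S^g)\ge\big(1-e^{-\kappa_r(p)}\big)\mathrm{OPT}\ge\big(1-e^{-\kappa(p)}\big)\mathrm{OPT}.$$
2. *Under Assumption 2.1 alone, the submodularity ratio is at least $(p/2)^{4/p}$.*

*Proof sketch.* Let $U$ be the part of a group that the seeds reach without using arcs inside the group. Arcs inside $U$ cannot change the joint cascade. By Lemma 4.3, a seed that reaches a fraction $x$ of $U$ reaches all of $U$ with probability at least $\kappa_r x$. These fractions sum to at least one, which gives part 1. Part 2 replaces groups by neighborhoods in a suitable elimination order. The full proof is in Appendix E. ∎

Part 1 matches Proposition 4.1(1) exactly. For the smaller class of two-stage gains, Proposition 4.1(2) shows that greedy is within a factor $(1-e^{-\kappa_r})/\kappa_r$ of the best possible. For $r\ge2$, this factor tends to $1$ as $p\to0$.

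**Theorem 4.5 (Contact process).** *Fix $\beta\in(0,1)$ and put $\lambda=-\ln(1-\beta)$. Consider SICP with two-stage gains, at most $d$ hyperedges per node, and arbitrary hyperedge sizes. As $d\to\infty$, the worst-case submodularity ratio and the worst-case ratio of greedy are both*
$$\exp\Big(-(1+o(1))\frac{(\ln d)^2}{4\lambda}\Big).$$

The proof is in Appendix F. In SICP, each arc between neighbors is live with probability at least $\beta/d$. For IC with that floor, the best achievable ratio is $e^{-\Theta(d)}$. Addressing a whole hyperedge at once therefore improves the worst case from exponentially small to quasi-polynomially small in $d$.

**Corollary 4.6 (Robustness).** *Let $\gamma$ be any of the above lower bounds on the submodularity ratio. Let $\widehat W$ be any function with $|\widehat W-W|\le\delta$ everywhere, and let $\varepsilon,\zeta\in(0,1)$. Run Algorithm 1, forming each estimate by averaging $\widehat W$ over*
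$$\Big\lceil 2\Big(\frac{nK}{\gamma\varepsilon}\Big)^2\ln\frac{2nK}{\zeta}\Big\rceil$$
*fresh cascades. With probability at least $1-\zeta$,*
$$\sigma(S^g)\ge(1-e^{-\gamma}-\varepsilon)\,\mathrm{OPT}-2K\delta.$$

The proof is in Appendix G. The estimator $\widehat W$ need not satisfy either assumption.

## 5 Numerical values

We report no simulations, but the constants can be evaluated exactly. By Lemma 4.3, only sizes $m<1/p$ matter. We have
$$c_2=p,\qquad c_3=3p^2-2p^3,\qquad c_4=16p^3-33p^4+24p^5-6p^6.$$
These give the following values, valid for hyperedges of any size.

| Floor $p$ | Worst group size | $\kappa(p)$ | Optimal ratio under Assumption 2.2 |
|---|---|---|---|
| $\ge 1/2$ | 1 | $1$ | 0.632 |
| $2/5$ | 2 | $4/5$ | 0.551 |
| $1/3$ | 2 | $2/3$ | 0.487 |
| $1/4$ | 3 | $15/32$ | 0.374 |
| $1/5$ | 3 | $39/125$ | 0.268 |

In particular, $\kappa(p)=2p$ for $(9-\sqrt{33})/12\le p\le1/2$. For very small $p$ and large hyperedges the guarantee is negligible, and Proposition 4.1 shows that this is unavoidable.

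## 6 Related work

**Influence Maximization with general gains.** Kempe, Kleinberg and Tardos [1] proved submodularity for fixed nonnegative weights. Mossel and Roch [6] allowed any nondecreasing submodular function of the active set, in a more general diffusion model. Theorem 4.2 removes that requirement on the gain for strongly transmitting pairs in IC.

The closest work is activity maximization [3], which is the case $r=2$ with a reward on each fully active edge. It proves non-submodularity and gives a data-dependent approximation factor. If the rewarded edges transmit with probability at least $p$ in both directions, Theorem 4.4 gives the worst-case factor $1-e^{-\min(1,2p)}$. Gangal et al. [7] showed that counting majority-active hyperedges is non-submodular in their diffusion model. Cao et al. [8] study causal welfare with separable concave responses and bound estimation errors under weak propagation. Their model excludes threshold responses and interactions between a node's state and its exposure.

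**Weak submodularity and complementarity.** The bound $1-e^{-\gamma}$ is from [5]. Harshaw et al. [9] proved it optimal for general functions in the value-oracle model. Our contribution is to compute $\gamma$ and to prove NP-hardness within the cascade class. Assumption 2.1 says that the supermodular dependency graph of Feige and Izsak [10] lies in the neighbor graph. Guarantees based on that graph deteriorate with its degree [10, 11], whereas those of Theorem 4.4 do not. The neighborhood prices in Appendix E follow [12].

**Probabilistic and hardness tools.** Lemma A.1 is McDiarmid's equivalence between percolation and random orientation [4]; see also Linusson [13]. Appendix D uses a classical recursion for connected graphs [14] and the count of parking functions [15]. Appendix E uses the sampling argument of Karger, Klein and Tarjan [16]. The reduction adapts Feige's partition systems [17] and the blank questions of Feige and Kilian [18].

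## 7 Conclusion and Discussion

When interference and contagion share a network, the transmission probability limits the harm that complementarity can do. The harm disappears at $p=1/2$. Below that value, for group-structured gains, it is measured exactly by a connectivity probability.

**Discussion on the assumptions.** All guarantees require a nondecreasing total gain, so they do not cover arbitrary negative effects. The hard instances use one-way arcs outside the hyperedges. Theorem 4.5 is tight for greedy and makes no claim about other algorithms.

**Future Directions.** (i) Under Assumption 2.1 alone, the worst submodularity ratio for $p<1/2$ lies between $(p/2)^{4/p}$ and $\kappa(p)$. We do not know whether it equals $\kappa(p)$. (ii) The optimal approximation ratio remains open when all transmission probabilities are symmetric.

## Appendix A. Methodology Details

**Two-stage gains satisfy Assumption 2.2.** Use the indices $(i,h,Q)$ with $i\in Q\subseteq h$, the associated group being $Q$. For a set $F$ of indices, put
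$$x_i(F)=\sum_{h\ni i}\max\{g_{ih}(Q):(i,h,Q)\in F\},\qquad \max\emptyset=0.$$
This function is nondecreasing and submodular. So is $\phi_i(x_i(F))-\phi_i(0)$, since $\phi_i$ is concave and nondecreasing. Add $\phi_i(0)$ times the indicator that $F$ contains an index beginning with $i$, and sum over $i$. The result is the required $\rho$.

**Assumption 2.2 implies Assumption 2.1.** Write $E(A)=\{e:Q_e\subseteq A\}$. If $u,v$ are non-neighbors, no group contains both. Hence $E(A+u)$ and $E(A+v)$ have union $E(A+u+v)$ and intersection $E(A)$. Now apply the submodularity of $\rho$.

**Iterating Assumption 2.1.** If $X\subseteq Y$, $v\notin Y$, and $Y\setminus X$ contains no neighbor of $v$, then
$$\Delta_vW(Y)\le\Delta_vW(X).\tag{5}$$

**Lemma A.1 (McDiarmid).** *Suppose that distinct unordered pairs of nodes are independent and each arc $(u,v)$ is live with probability $p_{uv}$. For every $S$, the law of $R(S)$ does not depend on the joint law of opposite arcs.*

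*Proof.* Construct $R(S)$ by repeatedly testing an untested arc from an active node to an inactive one. Once $(u,v)$ is tested, $u$ is active, so $(v,u)$ is never tested. Each test therefore concerns a fresh pair and succeeds with conditional probability $p_{uv}$. ∎

In particular, a symmetric IC model may be replaced by undirected bond percolation.

## Appendix B. The proof of Proposition 4.1

We use two published results.

- For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied. This holds when each clause has three distinct variables and each variable occurs five times [17].
- A two-prover one-round game of value at most $1-\varepsilon'$ has $t$-fold parallel repetition of value at most $\alpha^t$. Here $\alpha<1$ depends only on $\varepsilon'$ and the sizes of the answer sets [19].

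Choose $m\le r$ with $mc_m=\kappa_r$. Let $L$ be a large constant integer, and put $M=L^3m$ and $\delta=(L^2mM)^{-2}$.

**The game.** The first prover receives a uniform clause and answers with one of its seven satisfying assignments. With probability $1/L$, the second prover receives a uniform variable of that clause and must answer consistently. Otherwise it receives a blank and must answer $0$. The value is $1$ in the satisfiable case and at most $1-\varepsilon_0/(3L)$ in the other case.

Repeat this game a constant number of times, so that the latter value is at most $\delta$. Denote the questions of the repeated game by $(x,y)$ and its answer sets by $\Sigma,\Gamma$. Answers $(a,b)$ are accepted when $b=\pi_{xy}(a)$, for a map $\pi_{xy}:\Sigma\to\Gamma$. The question $x$ is uniform on a set $\mathcal X$.

**Claim 1.** *If $x,x'$ are drawn independently given $y$, then every $\xi:\mathcal X\to\mathbb R$ satisfies*
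$$\mathbb E\,\xi(x)\xi(x')\le(\mathbb E\xi)^2+\mathbb E\xi^2/L.$$

In one coordinate, the transition operator from $x$ to $x'$ is $(1-1/L)J+P/L$. Here $J$ is averaging, and $P$ is a positive semidefinite contraction that fixes constants. On the orthogonal complement of the constants, the eigenvalues therefore lie in $[0,1/L]$. Tensor powers retain this property, which proves the claim.

**The network.** Create a *label node* $(x,a)$ for every $x\in\mathcal X$ and $a\in\Sigma$, each in a singleton hyperedge. Set $K=|\mathcal X|$.

A *test* consists of a random $y$ and questions $x_{li}$, for $l\in[L]$ and $i\in[m]$, drawn independently given $y$. A *block* is a test together with an independent uniform map $z:\Gamma\to[L]$. All these probabilities have a common denominator of polynomial magnitude. We can thus list polynomially many blocks, with repetitions, so that a uniform listed block has this law. Duplicate the list until its length $N$ is at least $KL^2$.

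Each block has its own nodes $u_{li}$ and disjoint hyperedges $h_l=\{u_{l1},\dots,u_{lm}\}$. Arcs inside $h_l$ have probability $p$. There is an arc of probability $1$ from $(x_{li},a)$ to $u_{li}$ exactly when
$$z(\pi_{x_{li}y}(a))=l.$$
There are no other arcs. Call $h_l$ *full* if all its members are active, and define
$$W_1=\frac{\#\{\text{blocks with a full }h_l\}}{N},\qquad W_2=\frac{\#\{\text{full hyperedges }h_l\text{ in all blocks}\}}{N}.$$
For $W_1$, node $u_{l1}$ earns $1/N$ when $h_l$ is the first full hyperedge of its block. This satisfies Assumption 2.2 with a coverage function $\rho$. For $W_2$, it earns $1/N$ whenever $h_l$ is full, which is a two-stage gain. Let $\sigma_1,\sigma_2$ be the corresponding objectives.

**Satisfiable case.** Seed the label nodes of a perfect strategy. If $b$ is the answer to $y$, then $h_{z(b)}$ is full. Both optima are therefore at least $1$.

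**Unsatisfiable case.** Fix a set of at most $K$ seeds. Seeds inside blocks affect at most $K$ blocks, so removing them loses at most $KL/N\le1/L$. Assume they have been removed.

Let $\Lambda_x$ be the set of seeded labels at $x$, so that $\mathbb E|\Lambda_x|\le1$. For a test, put
$$P_{li}=\pi_{x_{li}y}(\Lambda_{x_{li}}),\qquad \nu_l=\sum_i|\Lambda_{x_{li}}|,\qquad \nu=\sum_l\nu_l .$$
Then $\mathbb E\nu\le Lm$. Call the test *good* if $\nu\le M$ and the sets $P_{li}$ are pairwise disjoint.

**Claim 2.** *A test fails to be good with probability at most $2/L^2$.*

Markov's inequality gives $\Pr[\nu>M]\le1/L^2$. Now consider the following strategy. The first prover answers with a uniform element of $\Lambda_x$. The second samples $x'$ given $y$ and projects a uniform element of $\Lambda_{x'}$. Either answers arbitrarily if its set is empty.

If both sets have size at most $M$ and their projections intersect, the provers win with probability at least $M^{-2}$. That event therefore has probability at most $M^2\delta$. A union bound over pairs of positions contributes at most $(LmM)^2\delta=1/L^2$, proving the claim.

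Tests that are not good thus contribute at most $2/L$ to either objective. Fix a good test, and call $u_{li}$ *hit* if it has an arc from a seed. This happens exactly when $l\in z(P_{li})$. By disjointness, these events are independent over the choice of $z$. Each has probability at most $\xi(x_{li})$, where
$$\xi(x)=\min(1,|\Lambda_x|/L),\qquad \mathbb E\xi^2\le\mathbb E\xi\le1/L.$$
By Claim 1, hyperedges with at least two hit members contribute at most $L\binom m2\cdot 2/L^2\le m^2/L$ over all good tests.

A hyperedge with exactly one hit member becomes full with probability $c_m$. So $h_l$ becomes full in this way with probability at most
$$c_m\big(1-(1-1/L)^{\nu_l}\big)\le\min\big\{c_m\nu_l/L,\ 1-(1-1/L)^{c_m\nu_l}\big\}.$$
The second bound uses $a^c\le1-c(1-a)$ for $a,c\in(0,1]$. For a good test, these events are independent across $l$. Averaging over tests, with Jensen's inequality for $\sigma_1$, and adding the three error terms gives
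$$\sigma_1\le1-(1-1/L)^{\kappa_rL}+\frac{m^2+3}L,\qquad \sigma_2\le\kappa_r+\frac{m^2+3}L .$$
Taking $L$ large proves both parts. Blocks have constant size, so the value of a proposed seed set can be computed exactly in polynomial time. ∎

## Appendix C. The proof of Theorem 4.2

For each unordered pair $\{u,v\}$, fix an order and draw an independent uniform $\theta\in[0,1]$. Make $(u,v)$ live if $\theta\le p_{uv}$, and $(v,u)$ live if $\theta\ge1-p_{vu}$. By Lemma A.1, this does not change $\sigma$. By hypothesis, every pair of neighbors now has a live arc.

Fix a realization and sets $S,T$, and put $A=R(S)$ and $B=R(T)$. Let $u\in A\setminus B$ and $v\in B\setminus A$. A live arc $(u,v)$ would force $v\in A$, and a live arc $(v,u)$ would force $u\in B$. So $u$ and $v$ are not neighbors.

Add the nodes of $A\setminus B$ one at a time, both to $B$ and to $A\cap B$. At every step the two sets differ by $B\setminus A$, so (5) applies. Summing gives
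$$W(A\cup B)-W(B)\le W(A)-W(A\cap B).$$
We have $R(S\cup T)=A\cup B$ and $R(S\cap T)\subseteq A\cap B$. Since $W$ is nondecreasing,
$$W(R(S\cup T))+W(R(S\cap T))\le W(R(S))+W(R(T)).$$
Taking expectations proves submodularity. Monotonicity is immediate.

For the converse, take $\tau_u(A)=\mathbf 1[v\in A]$, all other gains zero, and $S=V\setminus\{u,v\}$. Let $\omega>0$ be the probability that no arc from $S$ to $\{u,v\}$ is live. If such an arc is live, seeding its head changes nothing, so the second difference in $u,v$ vanishes. Hence
$$\sigma(S+u+v)-\sigma(S+u)-\sigma(S+v)+\sigma(S)=\omega(1-p_{uv}-p_{vu})>0.\qquad∎$$

## Appendix D. The proof of Lemma 4.3

Put $q=1-p$. We prove the first inequality by induction on $m$. The cases $m=1$ and $s=0$ are trivial, so assume $m\ge2$ and $s\ge1$.

**Case 1: $mp\ge1$.** Expose the arcs leaving one initial node and then delete that node. This gives $f_m(s)=\mathbb Ef_{m-1}(s-1+Z)$ with $Z\sim\mathrm{Bin}(m-s,p)$. By induction,
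$$f_m(s)\ge\kappa_{m-1}\frac{s-1+(m-s)p}{m-1}\ge\kappa_{m-1}\frac{s-1+(m-s)/m}{m-1}=\kappa_{m-1}\frac sm .$$
This suffices because $\kappa_{m-1}\ge\kappa_m$. Taking $s=1$ also gives $mc_m\ge\kappa_{m-1}$, so sizes $m\ge1/p$ never lower the minimum.

**Case 2: $mp<1$.** We show that $f_m(s)/s$ is nondecreasing in $s$. It then follows that $f_m(s)\ge sc_m\ge(s/m)\kappa_m$.

First let $2\le s<m$. If $\{1,\dots,s\}$ reaches all nodes, then $\{1,\dots,s+1\}$ reaches all nodes and some arc into $s+1$ is live. These last two events are independent, since the first does not depend on arcs into $s+1$. As $q^{m-1}>(1-1/m)^{m-1}>1/3$,
$$f_m(s)\le(1-q^{m-1})f_m(s+1)\le\tfrac23f_m(s+1)\le\tfrac s{s+1}f_m(s+1).$$

It remains to prove $f_m(2)\ge2c_m$. By Lemma A.1 we may work in $G(m,p)$. For $1\le k<m$, put
$$a_k=\binom{m-2}{k-1}c_kc_{m-k}\,q^{k(m-k)},\qquad\text{so that } a_k=a_{m-k}.$$
This is the probability of exactly two components, one of size $k$ containing node $1$ and the other containing node $2$. Thus $f_m(2)=c_m+\sum_ka_k$.

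Next, the graph is connected and a given $k$-set $D$ is the component of node $1$ after deleting node $2$ exactly when the following hold:

- $D$ and its complement each induce a connected graph;
- some edge joins $D$ to node $2$;
- no other edge leaves $D$.

This has probability $c_kc_{m-k}(1-q^k)q^{k(m-k-1)}$. Summing over $D$ gives $c_m=\sum_ka_k(q^{-k}-1)$. By the symmetry of $a_k$,
$$f_m(2)-2c_m=\sum_ka_k(2-q^{-k})=\tfrac12\sum_ka_k\big(4-q^{-k}-q^{-(m-k)}\big).$$
By convexity in $k$ and $p<1/m$,
$$q^{-k}+q^{-(m-k)}\le\frac m{m-1}+\Big(\frac m{m-1}\Big)^{m-1}.$$
The right side equals $4$, $15/4$ and $100/27$ for $m=2,3,4$. For $m\ge5$ it is below $5/4+e<4$. Every term of the sum is therefore nonnegative, and the induction is complete.

**Lower bound on $\kappa$.** Let $m\ge2$, start from one node, and process active nodes one at a time. Give every other node an independent sequence of $p$-coins. Its $k$-th coin decides the attempt made by the $k$-th processed node. Let $G_v$ be the index of the first success of node $v$.

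All nodes are reached exactly when, for each $k\le m-1$, at least $k$ of the $G_v$ are at most $k$. Such sequences are the parking functions of length $m-1$. They form a decreasing subset of $[m]^{m-1}$ of size $m^{m-2}$ [15]. Conditioned on all being at most $m$, the $G_v$ are independent and stochastically smaller than uniform variables on $[m]$. Hence
$$mc_m\ge(1-q^m)^{m-1}\ge(1-q^m)^m,$$
which also holds for $m=1$.

Put $\mu=-\ln q\ge p$ and $x=q^m$. Then $(1-q^m)^m=\exp(-\ln x\,\ln(1-x)/\mu)$. The product $\ln x\,\ln(1-x)$ is symmetric about $1/2$, and its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. That expression is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. The product is therefore at most $(\ln2)^2$, which gives the lower bound.

**Upper bound on $\kappa$.** Take $k=\lceil(\ln2)/\mu\rceil$, so that $q^k\ge q/2$. In a group of size $k+1$, every non-initial node needs a live incoming arc. Thus
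$$\kappa\le(k+1)(1-q^k)^k\le(k+1)\,2^{-k}(1+p)^k .$$
Now $pk\le\ln2+1$, and $1/\mu\ge1/p-1$. Hence $k+1=O(1/p)$, $(1+p)^k\le 2e$, and $2^{-k}=O(e^{-(\ln2)^2/p})$. ∎

## Appendix E. The proof of Theorem 4.4

**Reduction to $S=\emptyset$.** Condition on $R(S)=B$. This event depends only on arcs whose tails lie in $B$. For every $T'$,
$$R(S\cup T')=B\cup R'(T'\setminus B),$$
where $R'$ is reachability inside $V\setminus B$, whose arcs retain their law.

The residual instance has hyperedges $h\setminus B$ and gain $W(B\cup\cdot)-W(B)$. It inherits the floor and Assumption 2.1. It also inherits Assumption 2.2, with groups $Q_e\setminus B$ for $e\notin E(B)$ and the function $\rho(E(B)\cup\cdot)-\rho(E(B))$. It therefore suffices to prove, for every instance and every $T$,
$$\sum_{j\in T}\mathbb EW(R(j))\ge\gamma\,\mathbb EW(R(T)).\tag{6}$$

**Part 1.** Order $E$. For $e\in E(A)$, let $w_e(A)\ge0$ be the marginal value of $e$ under $\rho$, given the earlier elements of $E(A)$. Put $w_e(A)=0$ for $e\notin E(A)$. Telescoping and submodularity give
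$$\sum_ew_e(A)=W(A),\qquad \sum_{e:\,Q_e\subseteq X}w_e(A)\le W(X)\quad\text{for }X\subseteq A.\tag{7}$$

Fix $e$ and write $Q=Q_e$. Reveal the arcs in two stages.

1. Reveal all arcs that do not have both ends in $Q$. Let $X_j$ be the set of nodes of $Q$ that $j$ reaches using these arcs, and put $U=\bigcup_{j\in T}X_j$.
2. Reveal all remaining arcs except those with both ends in $U$.

Call this information $\mathcal F$. The set $U$ is determined in the first stage, so the arcs inside $U$ retain their original law given $\mathcal F$. All of $U$ is reached from $T$ without them. Hence $\mathcal F$ determines $R(T)$, and so it determines $w_e(R(T))$.

Suppose that $w_e(R(T))>0$, so that $Q\subseteq R(T)$. On any live path from $T$ to a node of $Q$, the first node in $Q$ belongs to $U$. Thus $U\ne\emptyset$ and $Q\subseteq R(U)$. It follows that $Q\subseteq R(j)$ whenever $X_j$ reaches all of $U$ along arcs inside $U$. Each of these arcs has probability at least $p$, so Lemma 4.3 gives
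$$\sum_{j\in T}\Pr[Q\subseteq R(j)\mid\mathcal F]\ge\sum_{j\in T}f_{|U|}(|X_j|)\ge\kappa_r\sum_{j\in T}\frac{|X_j|}{|U|}\ge\kappa_r .$$
Multiply by $w_e(R(T))$, take expectations and sum over $e$. By (7),
$$\sum_{j\in T}\mathbb EW(R(j))\ge\sum_e\mathbb E\Big[w_e(R(T))\sum_{j\in T}\mathbf 1[Q_e\subseteq R(j)]\Big]\ge\kappa_r\,\mathbb EW(R(T)).$$
This proves (6), and (4) gives the greedy bound.

**Part 2.** Put $\gamma=(p/2)^{4/p}$.

**Claim.** *Every graph on $k\ge1$ nodes has a node whose cluster in $p$-bond percolation contains all its neighbors with probability at least $\gamma$.*

Percolate with parameter $p/2$, exposing the edges in a fixed order. Call an edge *fresh* if earlier open edges do not connect its endpoints. A fresh edge is open with conditional probability $p/2$, and the open fresh edges form a forest. So the expected number of fresh edges is at most $2k/p$.

Every edge between different final clusters is fresh. Let $Z_v$ count the neighbors of $v$ outside its cluster. Then $\sum_v\mathbb EZ_v\le4k/p$, so some $v$ has $\mathbb EZ_v\le4/p$.

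Add a second, independent $p/2$-percolation. It opens all $Z_v$ missing edges at $v$ with probability $\mathbb E(p/2)^{Z_v}$, which is at least $\gamma$ by Jensen's inequality. The union of the two percolations has parameter at most $p$. This proves the claim.

Now fix a set $A$ with $\Pr[R(T)=A]>0$. Order $A$ from last to first by repeatedly applying the claim to the neighbor graph on the remaining nodes. Let $D_v$ consist of $v$ and its earlier neighbors in $A$. Let $\mathcal E_v$ be the event that $v$ reaches all of $D_v$ along arcs inside $A$. By the claim, Lemma A.1 and the floor, $\Pr[\mathcal E_v]\ge\gamma$.

Let $w_v\geq0$ be the marginal value of $v$ under $W$, given all earlier nodes of $A$. Then $\sum_vw_v=W(A)$. For $X\subseteq A$, telescope $W(X)$ in the same order. Every term is nonnegative, and by (5) the term of $v$ is at least $w_v$ if $D_v\subseteq X$. Thus
$$W(X)\ge\sum_{v:\,D_v\subseteq X}w_v.$$
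On the event $R(T)=A$, each $v\in A$ lies in some $R(j)$. Therefore, on this event,
$$\sum_{j\in T}W(R(j))\ge\sum_{v\in A}w_v\mathbf 1[\mathcal E_v].$$

The event $R(T)=A$ is the intersection of two events: no live arc leaves $A$, and $T$ reaches all of $A$ inside $A$. The first is independent of the arcs inside $A$. The second is increasing in those arcs, as is $\mathcal E_v$. Increasing events of independent variables are positively correlated [20], so $\Pr[\mathcal E_v\mid R(T)=A]\ge\gamma$. Averaging over $A$ proves (6). ∎

## Appendix F. The proof of Theorem 4.5

Consider $m$ nodes, each of which is independently a *spreader* with probability $1/d$. A spreader has a live arc to each other node independently with probability $\beta$. Other nodes have no outgoing arcs. Let $b_m$ be the probability that a given node reaches all nodes, and put $b=\inf_mb_m$. Constants in $O(\cdot)$ may depend on $\beta$.

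**Claim 1.** *The submodularity ratio is at least $b/d$.*

Condition on $R(S)=B$, and define $R'$ as in Appendix E. The outgoing arcs of nodes outside $B$ retain their law. We may assume $T\cap B=\emptyset$. Fix a node $i$, put $W_i(A)=\mathbf 1[i\in A]\tau_i(A)$, and for $h\ni i$ put $\delta_h=W_i(B\cup h)-W_i(B)$. For $X\subseteq V\setminus B$, we show that
$$W_i(B\cup X)-W_i(B)\le\sum_{h\ni i}\delta_h\mathbf 1[h\cap X\ne\emptyset].\tag{8}$$

- If $i\notin B\cup X$, the left side is zero.
- If $i\in X$, every indicator equals one. Since $\phi_i$ is subadditive, the left side is at most $\sum_h\phi_i(g_{ih}(h))\le\sum_h\delta_h$.
- If $i\in B$, let $x$ be the argument of $\phi_i$ at $B$, and let $y_h$ be the increase in $g_{ih}$ caused by adding $X$. By concavity, the left side is at most $\sum_h(\phi_i(x+y_h)-\phi_i(x))$. Each term is at most $\delta_h$, and it vanishes if $h\cap X=\emptyset$.

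The outgoing arcs of nodes outside $h\setminus B$ determine whether $R'(j)$ meets $h$. If it does, they also determine a node of $h\setminus B$ that is reached. Each member of $h\setminus B$ chooses $h$ independently with probability at least $1/d$. Hence
$$\Pr[h\setminus B\subseteq R'(j)]\ge b\Pr[h\cap R'(j)\ne\emptyset].$$
By a union bound over $j$, every $h\ni i$ satisfies
$$\sum_{j\in T}\mathbb E\big[W_i(B\cup R'(j))-W_i(B)\big]\ge b\,\delta_h\Pr[h\cap R'(T)\ne\emptyset].$$
Average over the at most $d$ hyperedges containing $i$, and apply (8) with $X=R'(T)$. Summing over $i$ and averaging over $B$ proves the claim.

**Claim 2.** $-\ln b\le(\ln d)^2/(4\lambda)+O(\ln d\,\ln\ln d)$.

Put $s=\lceil\ln(2m)/\lambda\rceil$ and $k=\lfloor\beta(m-1)/(2s)\rfloor$. There is $m_0=m_0(\beta)$ such that $k\ge\beta m/(8s)\ge1$ for all $m\ge m_0$. For $m<m_0$ we have $b_m\ge\beta^{m_0}/d$, which is enough.

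Let $m\ge m_0$. A $[0,1]$-valued variable of mean $\beta$ is at least $\beta/2$ with probability at least $\beta/2$. So with probability at least $\beta/(2d)$, the initial node spreads and activates at least $sk$ others.

Form $s$ disjoint sets of $k$ such nodes. Each set independently contains a spreader with probability at least $1-e^{-k/d}$. Given $s$ active spreaders, each remaining node is missed with probability at most $e^{-\lambda s}\le1/(2m)$. Thus
$$b_m\ge\frac\beta{4d}\big(1-e^{-k/d}\big)^s .$$

If $m\ge d^2$, then $k/d\ge\beta\sqrt m/(8s)$, so the last factor is at least $1/2$ for large $d$. If $m<d^2$, then $s=O(\ln d)$ and $1-e^{-k/d}\ge\frac\beta{16s}\min(1,m/d)$. In this case
$$-\ln b_m\le\frac{\ln m\cdot\max(0,\ln d-\ln m)}\lambda+O(\ln d\,\ln\ln d).$$
The numerator is at most $(\ln d)^2/4$, which proves the claim.

**Claim 3.** *For $m=\lceil\sqrt d\rceil$, we have $-\ln b_m\ge(\ln d)^2/(4\lambda)-O(\ln d\,\ln\ln d)$.*

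Put $s=\lfloor(\ln m-3\ln\ln d)/\lambda\rfloor$, which is positive for large $d$. The probability of at least $s$ spreaders is at most $(m/d)^s$. Given a set of fewer than $s$ spreaders, each non-initial node independently has no live incoming arc with probability at least $e^{-\lambda s}\ge(\ln d)^3/m$. Hence
$$b_m\le(m/d)^s+e^{-(\ln d)^3/2},$$
which gives the claim.

**Conclusion.** Claims 1 and 2, together with (4) and $1-e^{-\gamma}\ge\gamma/2$, give both lower bounds.

For the upper bounds, take a hyperedge $h$ of size $m=\lceil\sqrt d\rceil$. Put each member in $d-1$ further hyperedges of size two, each with a private leaf. One member earns $\mathbf 1[h\subseteq A]$, and the other members and the leaves earn nothing. Add $m$ isolated nodes, each with constant gain $2b_m$, and set $K=m$.

Taking $S=\emptyset$ and $T=h$ in (3) bounds the submodularity ratio by $mb_m$. A single member or leaf is worth at most $b_m$, so greedy selects the isolated nodes and earns $2mb_m$. Seeding $h$ earns $1$. Claim 3 completes the proof. ∎

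## Appendix G. The proof of Corollary 4.6

Taking $S=\emptyset$ and $T=V$ in (3) gives
$$W(V)=\sigma(V)\le\gamma^{-1}\sum_v\sigma(\{v\})\le n\,\mathrm{OPT}/\gamma .$$
Every sampled value of $W$ therefore lies in $[0,n\,\mathrm{OPT}/\gamma]$. If $\mathrm{OPT}=0$, there is nothing to prove.

Otherwise, by Hoeffding's inequality, a sample mean of $W$ has error above $\varepsilon\,\mathrm{OPT}/(2K)$ with probability at most $\zeta/(nK)$. The algorithm forms at most $nK$ estimates, each from fresh samples. Replacing $W$ by $\widehat W$ changes each estimate by at most $\delta$. With probability at least $1-\zeta$, all estimates thus have error at most $\delta+\varepsilon\,\mathrm{OPT}/(2K)$. Substituting this error in (4) proves the result. ∎
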